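\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\EFA}{\textsc{EFA-IP}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\poly}{\mathrm{poly}}

\title{Envy-free Allocations with Individual Payments:\\
Few Types without Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who share indivisible goods may pay one another to remove envy, but
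only as far as their budgets allow. For additive valuations and integral
payments, Bredereck, Deltl, Inamdar, Jain, and Pandey showed that the existence
of an envy-free outcome can be decided in pseudo-polynomial time if the goods
are listed explicitly and the numbers of agent types and good types are fixed.
We give a simpler proof with the same time bound. We treat money as one more
good, serve the agents one at a time, and discard duplicates: two envy-free
partial allocations are interchangeable if they give every agent type the same
total. Nothing is guessed, and correctness rests on one short exchange
argument. The same computation also decides the problem for real payments,
within the same pseudo-polynomial bound. In addition, we give short proofs of
the two results by which these authors locate the budget at which the problem
becomes NP-hard.
\end{abstract}

\section{Introduction}

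An allocation of indivisible goods is \emph{envy-free} if every agent likes her
own share at least as much as anybody else's. Such an allocation need not
exist, and money is the usual remedy. When no outside sponsor is available, the
money has to come from the agents, who may differ in what they can pay.

Bredereck, Deltl, Inamdar, Jain, and Pandey~\cite{BDIJP} model this situation
by giving every agent a budget and requiring the payments to sum to zero. They
call the resulting existence problem \EFA. We take as their main theorem the
algorithm for $n$ agents of $\tau$ types and $m$ goods of $\lambda$ types
\cite[Theorem~18]{BDIJP}. For integral payments and budgets of at most $\bmax$,
it runs in time
\begin{equation}\label{eq:time}
  \poly(n,m)\cdot(1+n\bmax)^{\tau}
  \Bigl(1+\frac{m}{\lambda}\Bigr)^{\lambda(\tau+1)}.
\end{equation}
With zero budgets, this settles the envy-freeness part of a question of Nguyen
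and Rothe~\cite{NR} for explicitly listed goods. The purpose of this paper is a
simpler proof of that theorem.

\vspace{.5em}
\noindent\textbf{Related work.}
The only earlier proof of the bound~\eqref{eq:time} that we know is the
original one. It has two levels. The outer level guesses the goods and the
money that each agent type receives in the end, and computes target utilities
from the guess. The inner level derives a set of admissible bundles for every
agent and runs a separate dynamic program for every type. Inamdar, Jain, and
Pandey~\cite{IJP} likewise guess a utility for each type and check it by
dynamic programming, for Leontief preferences. From~\cite{BDIJP} we keep the
observation that the total held by a type determines its utility, and the
AM--GM estimate for the number of bundles. Viewing money as a good and keeping
one partial solution per state are both standard ideas.

A second line of work asks how much money is always enough. Halpern and
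Shah~\cite{HS} express the necessary subsidies as path weights in the envy
graph. For additive values in $[0,1]$, Brustle et al.~\cite{BDNSV} show that
repeated maximum-weight matching needs a subsidy of at most one per agent, and
their analysis underlies the result on large budgets in~\cite{BDIJP}. Lu,
Mackenzie, and Suzuki~\cite[Proposition~3.1]{LMS} shorten that analysis by a
telescoping bound on envy paths. Assignment prices go back to Shapley and
Shubik~\cite{SS}; Dupr\'e la Tour and Suzuki~\cite{DS} apply them to whole
bundles in order to bound subsidies.

\vspace{.5em}
\noindent\textbf{Our contributions.}
We prove the bound~\eqref{eq:time} by a single pass over the agents
(Thm~\ref{thm:main}). If one agent of each type is served first, then the
totals handed to the types \emph{so far} determine how an envy-free partial
allocation can be continued (Lem~\ref{lem:exchange}). It therefore suffices to
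keep one partial allocation for each list of totals. The outer enumeration, the
admissible sets, and the separate programs for the types all disappear. The
proof is in Section~\ref{sec:types} and uses no outside result except AM--GM.
A rounding step (Lem~\ref{lem:round}) extends it to real payments, which the
original theorem does not cover.

Independently, Section~\ref{sec:budget} reproves both sides of the budget
threshold of~\cite{BDIJP}. These two proofs are closer to their predecessors.
The first is a dual version of the telescoping argument of~\cite{LMS}, and the
second is a variant of the reduction in~\cite{BDIJP} that needs no case
distinction. Table~\ref{tab:overview} lists the results.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Result & In~\cite{BDIJP} & Here\\
\midrule
$\tau$, $\lambda$ types, integral payments & time~\eqref{eq:time}
  & Thm~18 & Thm~\ref{thm:main}(a)\\
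$\tau$, $\lambda$ types, real payments & time~\eqref{eq:time}
  & -- & Thm~\ref{thm:main}(b)\\
all $b_a\ge(1-\frac1n)V_a$, real payments & a solution in polynomial time
  & Lem~5 & Lem~\ref{lem:large}\\
all $b_a=V_a-1$, real payments & NP-complete
  & Thm~7 & Thm~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{Results for \EFA{} with additive, non-negative integer valuations.
Agent $a$ has budget $b_a$, and $V_a$ is her largest value for a single good.}
\label{tab:overview}
\end{table}

\section{Preliminaries}

We write $\N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. There are a set
$A=\{a_1,\dots,a_n\}$ of agents and an explicitly listed set $G$ of $m\ge1$
goods. Agent $a$ has a budget $b_a\in\N$ and an additive valuation $v_a$ with
$v_a(g)\in\N$ for all $g\in G$. Let $\bmax=\max_a b_a$ and
$V_a=\max_g v_a(g)$.

Agents with the same valuation form an \emph{agent type}; their budgets may
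differ. Goods that no agent's valuation tells apart form a \emph{good type}.
There are $\tau$ agent types and $\lambda$ good types. We write $v_t$ for the
valuation of agent type $t$, and $m_j$ for the number of goods of type $j$.

An \emph{allocation} $\X=(X_a)_{a\in A}$ partitions $G$ into bundles, some of
which may be empty. Given payments $\mathbf p\in\mathbb R^A$, the
\emph{utility} of $a$ is $v_a(X_a)+p_a$. The payments \emph{eliminate envy} if
\begin{equation}\label{eq:ef}
  v_a(X_a)+p_a\ \ge\ v_a(X_{a'})+p_{a'}\qquad\text{for all }a,a'\in A.
\end{equation}
They are \emph{feasible} if $p_a\ge-b_a$ for all $a$, and \emph{balanced} if
$\sum_a p_a=0$. We call $(\X,\mathbf p)$ a \emph{solution} if $\mathbf p$ has
all three properties.

\begin{problem}[\EFA~\cite{BDIJP}]\leavevmode\\
\textbf{Input:} Agents $A$, goods $G$, valuations $(v_a)_{a\in A}$, and budgets
$(b_a)_{a\in A}$.\\
\textbf{Question:} Is there a solution?
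\end{problem}

In the version with \emph{integral payments}, the solution must also satisfy
$\mathbf p\in\mathbb Z^A$. The bound~\eqref{eq:time} counts arithmetic
operations and table accesses. All numbers that occur have length polynomial in
the input size.

\section{Observations on Payments and Budgets}

The proof of the main theorem for integral payments does not depend on this
section.

\subsection{Payments for a fixed allocation}

We start with a standard rounding argument for difference constraints.

\begin{lemma}\label{lem:round}
An allocation $\X$ is part of a solution if and only if there are feasible
integral payments $\mathbf q$ that eliminate envy in $\X$ and satisfy
$\sum_a q_a\le0$.
\end{lemma}

\begin{proof}
Given a solution $(\X,\mathbf p)$, let $q_a=\lfloor p_a\rfloor$. Values and
budgets are integers, so taking floors preserves~\eqref{eq:ef} and feasibility.
Conversely, given $\mathbf q$, add the non-negative amount $-\frac1n\sum_a q_a$
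to every payment.
\end{proof}

\subsection{The budget threshold}\label{sec:budget}

For large budgets, we use the following form of duality for the assignment
problem.

\begin{proposition}[\cite{Kuhn,SS}]\label{prop:prices}
Given a set $H$ of at least $n$ goods, one can compute in polynomial time
distinct goods $g_a\in H$, one for each agent, and prices $\pi(g)\ge0$ for
$g\in H$ such that
\[
  v_a(g_a)-\pi(g_a)\ \ge\ v_a(g)-\pi(g)\qquad\text{for all }a\in A,\ g\in H.
\]
Every unassigned good has price zero, and at least one good has price zero.
\end{proposition}

These are the complementary slackness conditions for a maximum-weight matching
that covers $A$. If $|H|=n$, the last property is obtained by subtracting the
smallest price from all prices.

\begin{lemma}[{\cite[Lemma~5]{BDIJP}}]\label{lem:large}
If $b_a\ge(1-\frac1n)V_a$ for every agent $a$, then a solution exists and can
be computed in polynomial time.
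\end{lemma}

\begin{proof}
As in~\cite{BDNSV}, add worthless goods until there are $Rn$ goods, and
allocate them in $R$ rounds. In round $r$, apply Proposition~\ref{prop:prices}
to the remaining goods, and give agent $a$ her good $g_a^r$ at the price
$c_a^r$ that it has in this round. Let $X_a$ be her final bundle and
$c_a=\sum_r c_a^r\ge0$. Summing over the rounds gives
$v_a(X_a)-c_a\ge v_a(X_{a'})-c_{a'}$ for all $a,a'$.

In a round $r<R$, the good $g_a^{r+1}$ is available at price zero, so
$c_a^r\le v_a(g_a^r)-v_a(g_a^{r+1})$. In the last round some good has price
zero, so $c_a^R\le v_a(g_a^R)$. The sum telescopes to
$c_a\le v_a(g_a^1)\le V_a$.

Now return the revenue in equal parts: set $p_a=\frac1n\sum_{a'}c_{a'}-c_a$.
These payments are balanced, eliminate envy, and satisfy
$p_a\ge-(1-\frac1n)c_a\ge-b_a$.
\end{proof}

The other side of the threshold follows by adding up utilities.

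\begin{theorem}[{\cite[Theorem~7]{BDIJP}}]\label{thm:hard}
\EFA{} is NP-complete, even if $b_a=V_a-1$ for every agent $a$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:round} provides a certificate of polynomial size. For hardness,
we reduce from \textsc{3-Partition}, which is NP-hard for unary
input~\cite{GJ}. Given integers $s_1,\dots,s_{3k}$ with $B/4<s_i<B/2$ and sum
$kB$, it asks for a partition into $k$ groups of sum $B$.

Take $n=(k+1)B$ agents, each with budget $B-1$, and call $k$ of them
\emph{packers}. For every $i$ there is a good $g_i$, worth $s_i$ to the packers
and $0$ to the others. One more good $g^\star$ is worth $B$ to everybody. Thus
$V_a=B$ for all $a$.

\smallskip\noindent($\Rightarrow$)
Give the $k$ groups to the packers and $g^\star$ to a non-packer. These $k+1$
agents pay $B-1$ each, and the other $(k+1)(B-1)$ agents receive $1$ each.
Every agent has utility $1$ and values every bundle, together with its payment,
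at no more than $1$.

\smallskip\noindent($\Leftarrow$)
In a solution, the holder of $g^\star$ pays at most $B-1$. Since nobody envies
her, every agent has utility at least $1$. The utilities sum to
$\sum_a v_a(X_a)\le kB+B=n$. Hence all utilities equal $1$ and every $g_i$ goes
to a packer. For a packer $a$ we get $v_a(X_a)=1-p_a\le B$. As the $s_i$ sum to
$kB$, the packers hold $k$ groups of sum exactly $B$.
\end{proof}

\section{Few Agent Types and Few Good Types}\label{sec:types}

We turn to the main theorem. Part~(a) is \cite[Theorem~18]{BDIJP}.

\begin{theorem}\label{thm:main}
For $\tau$ agent types and $\lambda$ good types, \EFA{} can be decided, and a
solution found if there is one, in time
\[
  \poly(n,m)\cdot(1+n\bmax)^{\tau}
  \Bigl(1+\frac{m}{\lambda}\Bigr)^{\lambda(\tau+1)},
\]
both \textup{(a)} with integral payments and \textup{(b)} with real payments.
\end{theorem}

We first turn money into a good. Add a good type $0$ consisting of
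$m_0=n\bmax$ \emph{coins}, each worth $1$ to every agent, and represent an
integral payment $p_a$ by $p_a+\bmax$ coins. The common shift does not affect
envy. The payments are feasible if and only if every agent $a$ holds at least
$\bmax-b_a$ coins, and balanced if and only if exactly $m_0$ coins are handed
out. From now on, bundles include coins and are written as count vectors in
\[
  \B=\{0,\dots,m_0\}\times\{0,\dots,m_1\}\times\dots\times\{0,\dots,m_\lambda\}.
\]
Number the agents so that $a_t$ has type $t$ for every $t\in[\tau]$.

\begin{definition}\label{def:prefix}
For $\tau\le i\le n$, an \emph{$i$-prefix} is a sequence of bundles for
$a_1,\dots,a_i$ such that
\begin{enumerate}
\item[(i)] the bundles sum to at most $(m_0,\dots,m_\lambda)$ in every
  coordinate,
\item[(ii)] each of these agents $a$ holds at least $\bmax-b_a$ coins, and
\item[(iii)] none of these agents envies another one.
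\end{enumerate}
Its \emph{signature} is $(Z_1,\dots,Z_\tau)\in\B^\tau$, where $Z_t$ is the sum
of the bundles given to agents of type~$t$.
\end{definition}

The solutions with integral payments correspond to the $n$-prefixes that use
all goods and all coins.

The algorithm fills tables $T_\tau,\dots,T_n$, each with one cell for every
element of $\B^\tau$. The table $T_\tau$ contains all $\tau$-prefixes; each of
them is its own signature. For $i>\tau$, append every possible bundle to every
prefix stored in $T_{i-1}$. Whenever the result is an $i$-prefix, store it in
the cell of $T_i$ for its signature, unless that cell is already occupied. The
next lemma shows that discarding these duplicates is harmless.

\begin{lemma}\label{lem:exchange}
Let $Y$ and $Y'$ be $i$-prefixes with the same signature, and let $z$ be a
bundle. If $(Y,z)$ is an $(i+1)$-prefix, then so is $(Y',z)$, and the two have
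the same signature.
\end{lemma}

\begin{proof}
The signatures agree, and (i) and (ii) carry over. For (iii), fix a type $t$.
It has $k\ge1$ agents among $a_1,\dots,a_i$, because $i\ge\tau$. In a prefix,
agents of one type do not envy each other and so have equal utility. Therefore
these $k$ agents have utility $u_t=v_t(Z_t)/k$ both in $Y$ and in $Y'$. If
$a_{i+1}$ has type $t$, then she too has utility $u_t$, since $(Y,z)$ is a
prefix.

So every agent of type $t$ has utility $u_t$ in $(Y',z)$. Every bundle of $Y'$
is worth at most $u_t$ to her, because $a_t$ has no envy in $Y'$. The same
holds for $z$, because $a_t$ has no envy in $(Y,z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that every signature of an $i$-prefix has an occupied cell in $T_i$.
This is true for $i=\tau$. Let $(Y,z)$ be an $(i+1)$-prefix. Then $Y$ is an
$i$-prefix, so by induction $T_i$ stores some $Y'$ with the same signature. The
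algorithm tries $(Y',z)$, and Lemma~\ref{lem:exchange} completes the induction.

The signature of a prefix determines how many goods of each type and how many
coins it uses. For~(a), we therefore accept if and only if some entry of $T_n$
uses all goods and all coins. For~(b), we accept if and only if some entry uses
all goods of $G$, possibly with coins left over. This is correct by
Lemma~\ref{lem:round}, and sharing the leftover money equally gives a solution.

\smallskip\noindent\textbf{Running time.}
Let $N=\prod_{j=1}^{\lambda}(1+m_j)$, which is at most $(1+m/\lambda)^\lambda$
by AM--GM. Each table has $|\B|^\tau=(1+n\bmax)^\tau N^\tau$ cells, and
$T_\tau$ is filled by testing each of them. A stored prefix has at most $N$
extensions to try: a new agent of type $t$ must get the same utility as $a_t$,
so her goods from $G$ determine her number of coins. One test takes
$\poly(n,m)$ operations. The total is
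$\poly(n,m)\cdot(1+n\bmax)^\tau N^{\tau+1}$.
\end{proof}

\begin{remark}
The argument also covers the variant of \cite[Remark~2]{BDIJP}, in which only
the total payment of each type has to be an integer. If type $t$ has $n_t$
agents, then their utility in such a solution is $v_t(Z_t)/n_t$, so we let them
hold coins in multiples of $1/n_t$. Choose $a_t$ to have the largest budget in
her type, and list the agents after $a_\tau$ type by type. After exchanging two
bundles within each type, we may assume that $a_t$ holds the fewest coins in
her type, hence at most $m_0/n_t$. Add this bound to
Definition~\ref{def:prefix}, together with the condition that every fully
served type holds an integral number of coins. Lemma~\ref{lem:exchange} and the
induction remain valid. The coin coordinate of $Z_t$ has at most $1+m_0$
possible values if one or all agents of type $t$ are served. At any stage there
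is at most one other type, and it has at most $n(1+m_0)$ possible values. The
running time thus grows by a factor of at most $n$.
\end{remark}

For $\bmax=0$ there are no coins. Theorem~\ref{thm:main} then decides the
existence of an envy-free allocation in polynomial time for fixed $\tau$ and
$\lambda$, which recovers the answer of~\cite{BDIJP} to the question of Nguyen
and Rothe~\cite{NR} for explicitly listed goods.

\section{Discussion}

Once every agent type has been served at least once, an envy-free partial
allocation is summarized by what each type has received. This fact lets one
pass over the agents replace the two-level algorithm of~\cite{BDIJP}, at no
cost in the time bound. It does cost space, since we store a table indexed by
all signatures, whereas the original algorithm can treat its guesses one after
another.

Our bound, like the original one, is pseudo-polynomial in the budgets. We have
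not addressed two questions left open in~\cite{BDIJP}: the case of
multiplicities given in binary, and fixed-parameter tractability with respect
to $\lambda$ alone.

\end{document}
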